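\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\pr}{P}
\DeclareMathOperator{\epn}{E}
\DeclareMathOperator{\var}{Var}
\newcommand{\bmW}{\boldsymbol W}
\newcommand{\bmO}{\boldsymbol O}
\newcommand{\bmX}{\boldsymbol X}
\newcommand{\bmZ}{\boldsymbol Z}
\newcommand{\bmU}{\boldsymbol U}
\newcommand{\bmx}{\boldsymbol x}
\newcommand{\bmu}{\boldsymbol u}
\newcommand{\bmd}{\boldsymbol d}
\newcommand{\bmbeta}{\boldsymbol\beta}
\newcommand{\bmphi}{\boldsymbol\phi}
\newcommand{\bmxi}{\boldsymbol\xi}
\newcommand{\bmzero}{\boldsymbol 0}
\newcommand{\mbH}{\mathbf H}
\renewcommand{\baselinestretch}{1.2}

\begin{document}
\begin{center}
{\LARGE Elementary Asymptotics for Regional Treatment Effect Estimation in Multi-Regional Clinical Trials\par}
\vspace{0.4cm}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
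\end{center}

\vspace{0.3cm}
\centerline{\bf Summary}
\medskip

When a trial is run in several regions, each regulator wants to know how the treatment works in its own population. The GC-lasso estimator of Zhang, Shao, Zhang and Liu addresses this question by g-computation, using the adaptive lasso to decide what can be borrowed from other regions. Those authors showed that it is consistent and asymptotically normal even if its working model is wrong, and at least as efficient as local g-computation if the model is right. Their argument draws on M-estimation theory, an oracle theorem, empirical process theory and semiparametric efficiency theory. We give a short proof of the whole result that calls on none of these. One concavity inequality linearizes both the penalized and the unpenalized regression fit. The two treatment effect estimators then differ only in that an inverse probability weight is replaced by its projection, so the efficiency comparison is the Pythagorean theorem. The proof also shows exactly when borrowing gives a strict gain, and that it can give a loss under misspecification.

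\medskip
\noindent Key words: adaptive lasso; concavity; g-computation; model-robustness; projection

\section{Introduction}\label{sec:intro}

A multi-regional clinical trial (MRCT) is usually sized for an overall treatment comparison, and any one region may contribute too few patients for a precise estimate of its own treatment effect. Regulatory guidance therefore supports borrowing information across regions \citep{ich17}. Because regions differ, borrowing has to be selective if it is to avoid bias.

\citet{z26b} proposed such a method, which they call GC-lasso. It fits a generalized linear model with region interactions, shrinks the interactions by the adaptive lasso \citep{z06}, and averages the fitted values over the patients in the target region. Their main result is that this g-computation (GC) estimator is consistent and asymptotically normal, with a stated variance, under possible misspecification. It is asymptotically equivalent to the GC estimator based on local data when no interaction is null, and at least as efficient as that estimator when the model is correct. Parallel results for hybrid control studies were given by \citet[Propositions 1 and 2]{z26a}.

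The proof in \citet{z26b} is the only one we know. It takes the asymptotic linearity of maximum likelihood estimators from \citet[Chapter 5]{v98}, and the oracle property under misspecification from \citet{l12}. It splits the estimation error into three terms, one of which is controlled by a Donsker assumption and Lemma 19.24 of \citet{v98}. To compare variances, it uses the tangent space of the oracle model \citep[Theorem 4.3]{t06} and the efficiency of maximum likelihood in that model.

In this article we prove the result from first principles, using two observations. The first is that the penalized log-likelihood is concave and its maximizer is easy to guess to first order. One inequality confirms the guess, with or without the penalty. No separate argument is needed for consistency or for the rate of convergence, and we never need to know which variables are selected. The second observation is that the inverse probability weight for each arm of the target region is a linear combination of the regressors. This fact accounts for model-robustness and also turns the variance comparison into a statement about least squares. The only limit theorems used are the law of large numbers and the central limit theorem, together with Slutsky's lemma and the delta method.

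Both observations have precedents. Confining the optimizer of a convex criterion to a small ball around an explicit approximation is the method of \citet[Lemma 2]{hp93}. Related arguments for penalized estimators appear in \citet{kf00}, \citet{fl01} and \citet{z06}, and we take from the last of these the splitting of the adaptive weights into vanishing and diverging ones. Having inverse probability weights in the span of the regressors is a known reason for the robustness of canonical-link models in randomized trials \citep{m09,rv10}. Influence functions built from projected weights are familiar from \citet{n94} and are used for estimation after model selection by \citet{v23}. Our contribution is to combine these ideas into a direct proof for GC-lasso, which does not rely on any theorem from those papers.

Section \ref{sec:meth} defines the estimators and states the results. Section \ref{sec:app} works out two examples, Section \ref{sec:disc} comments on scope, and the appendix contains the complete proof.

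\section{Methodology}\label{sec:meth}

The setting is that of \citet{z26b}. We observe $n$ independent copies of $\bmO=(R,\bmW,A,Y)$, consisting of a region $R\in\{0,\dots,k\}$, baseline covariates $\bmW$, a treatment $A\in\{0,1\}$ and an outcome $Y$. Treatment is assigned independently of $(R,\bmW)$, and $p_a=\pr(R=0,A=a)>0$ for $a=0,1$. With $\mu_a=\epn(Y|R=0,A=a)$, the target is $\delta=g(\mu_1)-g(\mu_0)$ for a given differentiable, strictly increasing function $g$. A dot over a function denotes its derivative.

Put $\bmX_a=(1,a,\bmW',a\bmW')'$, where the block $a\bmW$ may be left out, and write
$$
\bmX=\bmX_A,\qquad \bmZ=\big(\bmX',I(R=1)\bmX',\dots,I(R=k)\bmX'\big)'.
$$
The working model is a generalized linear model with canonical link, cumulant function $b$ and dispersion $\sigma^2$. With $h=\dot b$, it implies
\begin{equation}\label{mod}
\epn(Y|R,A,\bmW)=h(\bmZ'\bmbeta),\qquad \var(Y|R,A,\bmW)=\sigma^2\dot h(\bmZ'\bmbeta),
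\end{equation}
where $\bmbeta=(\bmbeta_0',\dots,\bmbeta_k')'$ is partitioned in the same way as $\bmZ$. We write $\beta_j$ for a single coordinate of $\bmbeta$, and $\mathcal J$ for the set of interaction coordinates, namely those outside $\bmbeta_0$. The function $b$ is convex, infinite outside the natural parameter space, and smooth with $\dot h>0$ in its interior. Apart from constants, the log-likelihood is the concave function
$$
\ell_n(\bmbeta)=\sum_{i=1}^n\{Y_i\bmZ_i'\bmbeta-b(\bmZ_i'\bmbeta)\}.
$$
Let $\widehat\bmbeta^{\text{ML}}$ maximize $\ell_n(\bmbeta)$, and let $\widehat\bmbeta^{\text{lasso}}$ maximize $\ell_n(\bmbeta)-\lambda\sum_{j\in\mathcal J}|\beta_j|/|\widehat\beta_j^{\text{ML}}|$, the dispersion being absorbed into the tuning parameter $\lambda\ge0$. Either estimate $\widehat\bmbeta$ gives a GC estimator
$$
\widehat\delta=g(\widehat\mu_1)-g(\widehat\mu_0),\qquad
\widehat\mu_a=\frac1{n_0}\sum_{i:R_i=0}h(\bmX_{ai}'\widehat\bmbeta_0),
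$$
where $n_0$ is the number of patients in region 0. We obtain $\widehat\delta^{\text{GC-lasso}}$ from $\widehat\bmbeta^{\text{lasso}}$ and $\widehat\delta^{\text{GC-local}}$ from $\widehat\bmbeta^{\text{ML}}$. The second name reflects the fact that $\widehat\bmbeta_0^{\text{ML}}$ depends only on the data from region 0.

The results below hold under conditions (C1)--(C3) of the appendix, which do not require model \eqref{mod} to be correct. Let $\bmbeta^*$ solve $\epn[\bmZ\{Y-h(\bmZ'\bmbeta)\}]=\bmzero$; the proof shows that it is the probability limit of $\widehat\bmbeta^{\text{ML}}$. Define
$$
\varepsilon=Y-h(\bmZ'\bmbeta^*),\qquad v=\dot h(\bmZ'\bmbeta^*),\qquad
\mathcal I=\{j\in\mathcal J:\beta_j^*=0\},
$$
and, for $a=0,1$,
$$
s_a=\frac{I(R=0)\{h(\bmX_a'\bmbeta_0^*)-\mu_a\}}{\pr(R=0)},\qquad
\bmd_a=\epn\{\dot h(\bmX_a'\bmbeta_0^*)\bmX_a|R=0\}.
$$

The first result is model-robustness. For each of the two methods, $\widehat\bmbeta_0$ is asymptotically linear with an influence function $\bmphi$ given in the appendix, and
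\begin{equation}\label{main}
\sqrt n(\widehat\delta-\delta)=\frac1{\sqrt n}\sum_{i=1}^n\psi(\bmO_i)+o_p(1),\qquad
\psi=\dot g(\mu_1)(s_1+\bmd_1'\bmphi)-\dot g(\mu_0)(s_0+\bmd_0'\bmphi),
\end{equation}
where $\psi$ has mean zero and finite variance. In particular, $\widehat\delta^{\text{GC-lasso}}$ is consistent and asymptotically normal, and its asymptotic variance $\var(\psi)$ is the one reported by \citet{z26b}.

The second result puts the two influence functions in a common form. Let
$$
D_a=\frac{I(R=0,A=a)}{p_a},\qquad D=\dot g(\mu_1)D_1-\dot g(\mu_0)D_0,\qquad s=\dot g(\mu_1)s_1-\dot g(\mu_0)s_0,
$$
and let $\Pi$ be the orthogonal projection onto the span of $\{Z_j:j\notin\mathcal I\}$ for the inner product $\langle f_1,f_2\rangle=\epn(vf_1f_2)$. Then
\begin{equation}\label{proj}
\psi^{\text{GC-local}}=s+\varepsilon D,\qquad \psi^{\text{GC-lasso}}=s+\varepsilon\,\Pi D.
\end{equation}
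Call the terms $I(R=r)$ and $I(R=r)A$, $r=1,\dots,k$, \emph{covariate-free}. If $\mathcal I$ contains no covariate-free term, and in particular if $\mathcal I$ is empty, then $\Pi D=D$ and the two estimators of $\delta$ differ by $o_p(n^{-1/2})$.

The third result compares efficiency. If model \eqref{mod} is correct, then
\begin{equation}\label{gain}
\var(\psi^{\text{GC-local}})-\var(\psi^{\text{GC-lasso}})=\sigma^2\epn\{v(D-\Pi D)^2\}\ge0.
\end{equation}
The weak inequality is the efficiency advantage proved by \citet{z26b}. Formula \eqref{gain} also settles when it is strict. Provided that $\dot g(\mu_0)>0$, as for the identity, log and logit scales, the gain is positive if and only if $\mathcal I$ contains a covariate-free term.

\section{Illustration}\label{sec:app}

Two examples show the limits of the efficiency result. Let $R$, $A$, $W$ and $e$ be independent, with $R$ and $A$ Bernoulli$(1/2)$ and with $W$ and $e$ standard normal. Take a linear working model and $\delta=\mu_1-\mu_0$, so that $v=1$ and $D=4(1-R)(2A-1)$. Both examples satisfy (C1) and (C2) with $\bmbeta_0^*=\bmzero$ and $s=0$.

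First let $Y=R+RA+e$. The model is correct, and the null interactions are $RW$ and $RAW$. Neither is covariate-free, so both estimators have asymptotic variance $\epn(e^2D^2)=8$. A correct model with non-empty $\mathcal I$ therefore need not give a strict gain.

Next let $Y=cR(W^2-1)+e$ for a constant $c$. Since $W^2-1$ is orthogonal to $1$ and $W$, we have $\bmbeta^*=\bmzero$ and $\varepsilon=Y$. Every interaction is null, and $\Pi D=\epn(D|A,W)=2(2A-1)$. By \eqref{proj},
$$
\var(\psi^{\text{GC-local}})=8,\qquad \var(\psi^{\text{GC-lasso}})=4\epn(Y^2)=4(1+c^2).
$$
At $c=0$ the model is correct and borrowing halves the variance. For $|c|>1$, borrowing increases the variance, although the model is still correct within region 0. The advantage under misspecification conjectured by \citet[Section 2]{z26b} thus does not hold in general.

\section{Discussion}\label{sec:disc}

To first order, all that GC-lasso does is to replace the weight $D$, which vanishes outside the target region, by $\Pi D$, which may place weight on other regions. Projection cannot increase the norm of the weight. Under a correct model, that norm determines the contribution of the residuals to the variance. Under an incorrect model it need not, and weight may be moved to patients with large residuals, as in the second example.

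Like the results of \citet{z26b}, ours concern a fixed distribution, a fixed number of covariates and a tuning parameter with the usual adaptive lasso rate. The tuning parameter may depend on the data, but we do not claim that cross-validation achieves that rate. Nor do we claim uniformity over interactions that shrink with $n$, which is known to fail for the adaptive lasso itself \citep{ps09}.

\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use the following regularity conditions.
\begin{itemize}
\item[(C1)] There is a $\bmbeta^*$ for which $\epn(\bmZ\varepsilon)=\bmzero$, $\epn\|\bmZ\varepsilon\|^2<\infty$, and $\epn\{h(\bmX_a'\bmbeta_0^*)^2|R=0\}<\infty$ for $a=0,1$.
\item[(C2)] Almost surely, for all $\bmbeta$ in a fixed ball around $\bmbeta^*$, $\bmZ'\bmbeta$ is interior to the natural parameter space and $\dot h(\bmZ'\bmbeta)\|\bmZ\|^2\le M$, where $M$ is an integrable random variable. The matrix $\mbH=\epn(v\bmZ\bmZ')$ is positive definite.
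\item[(C3)] $\lambda\to\infty$ and $\lambda/\sqrt n\to0$ in probability.
\end{itemize}
These spell out the part we need of what \citet{z26b} assume by reference. The standard conditions on a likelihood equation in \citet[Theorem 5.21 or 5.41]{v98} ask for a centered, square-integrable score with nonsingular expected derivative. They also ask for a Lipschitz bound on the score or a bound on its second derivatives, and either one supplies $M$. The last moment in (C1) follows from the square-integrable envelope assumed by \citet{z26b}, and (C3) is the rate required by \citet{l12}. No Donsker condition is imposed. Below, $P_n$ denotes the sample average.

\paragraph{Centering.}
Since $A$ is independent of $(R,\bmW)$,
\begin{equation}\label{A.ipw}
\epn\{f(\bmX_a)|R=0\}=\epn\{D_af(\bmX)\}
\end{equation}
whenever either side is defined. Since $I(R=0)=1-\sum_{r=1}^kI(R=r)$, each $D_a$ is a linear combination of the entries of $\bmZ$, and so $\epn(D_a\varepsilon)=0$. As $\bmZ=(\bmX',\bmzero')'$ when $R=0$, it follows that
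$$
\epn\{h(\bmX_a'\bmbeta_0^*)|R=0\}=\epn\{D_a(Y-\varepsilon)\}=\mu_a,
$$
that is, $\epn(s_a)=0$.

\paragraph{Asymptotic linearity.}
If $f(\bmO,\bmbeta)$ is continuous in $\bmbeta$ and has an integrable bound near $\bmbeta^*$, then
\begin{equation}\label{A.lln}
P_nf(\bmO,\bmbeta)=\epn f(\bmO,\bmbeta^*)+o_p(1)\quad\text{uniformly over }\|\bmbeta-\bmbeta^*\|\le n^{-1/4}.
\end{equation}
Indeed, the supremum of $\|f(\bmO,\bmbeta)-f(\bmO,\bmbeta^*)\|$ over this ball has mean tending to zero by dominated convergence, so Markov's inequality reduces \eqref{A.lln} to the law of large numbers at $\bmbeta^*$. By (C2), this applies to $\dot h(\bmZ'\bmbeta)\bmZ\bmZ'$. It also applies to $I(R=0)\dot h(\bmX_a'\bmbeta_0)\bmX_a$, because \eqref{A.ipw} with $f(\bmx)=\sup_{\bmbeta}\dot h(\bmx'\bmbeta_0)\|\bmx\|$ gives $\epn\{f(\bmX_a)|R=0\}\le\epn(M)/p_a$.

We treat the two regression fits together. Let $S$ be a set of coordinates outside which $\bmbeta^*$ vanishes, and let $\bmxi$ be the vector equal to $\mbH_{SS}^{-1}\bmZ_S\varepsilon$ on $S$ and to zero elsewhere. Consider
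$$
F(\bmbeta)=\ell_n(\bmbeta)-\sqrt n\sum_jw_j|\beta_j|,
$$
with random weights $w_j\in[0,\infty]$ that tend in probability to $0$ for $j\in S$ and to $\infty$ for $j\notin S$ (we set $\infty\cdot0=0$). We claim that $F$ has a maximizer with probability tending to one, and that any maximizer satisfies
\begin{equation}\label{A.beta}
\widehat\bmbeta=\bmbeta^*+P_n\bmxi+o_p(n^{-1/2}).
\end{equation}

To see this, put $\widetilde\bmbeta=\bmbeta^*+P_n\bmxi$, which is $\bmbeta^*+O_p(n^{-1/2})$ by (C1). By Taylor's theorem and \eqref{A.lln}, the scaled score at this point is
$$
\bmU:=n^{-1/2}\dot\ell_n(\widetilde\bmbeta)=\sqrt nP_n(\bmZ\varepsilon-\mbH\bmxi)+o_p(1).
$$
Thus $\bmU=O_p(1)$, and $\bmU_S=o_p(1)$ because $(\mbH\bmxi)_S=\bmZ_S\varepsilon$. Fix $t>0$. Since $\widetilde\beta_j=0$ for $j\notin S$, expanding $\ell_n$ around $\widetilde\bmbeta$ gives, uniformly over $\|\bmu\|=t$,
$$
F(\widetilde\bmbeta+\bmu/\sqrt n)-F(\widetilde\bmbeta)
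\le-\tfrac12\bmu'\mbH\bmu+\sum_{j\in S}(|U_j|+w_j)|u_j|+\sum_{j\notin S}(|U_j|-w_j)|u_j|+o_p(1).
$$
The first sum is $o_p(1)$, and every term of the second is nonpositive with probability tending to one. Hence, with probability tending to one, $F<F(\widetilde\bmbeta)$ on the whole sphere of radius $t/\sqrt n$ around $\widetilde\bmbeta$. By concavity the same holds outside the sphere. Being upper semicontinuous on the enclosed ball, $F$ attains its maximum there and nowhere else. As $t$ was arbitrary, \eqref{A.beta} follows.

Taking all $w_j=0$, with $S$ the set of all coordinates, gives \eqref{A.beta} for $\widehat\bmbeta^{\text{ML}}$. For the lasso, $w_j=\lambda/(\sqrt n|\widehat\beta_j^{\text{ML}}|)$ for $j\in\mathcal J$, and $w_j=0$ otherwise. We have just shown that $\widehat\bmbeta^{\text{ML}}=\bmbeta^*+O_p(n^{-1/2})$, so by (C3) these weights tend to $\infty$ on $\mathcal I$ and to $0$ elsewhere. Thus \eqref{A.beta} holds for $\widehat\bmbeta^{\text{lasso}}$ with $S$ the complement of $\mathcal I$. In each case, the influence function $\bmphi$ of $\widehat\bmbeta_0$ is the first block of $\bmxi$.

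For either fit, the mean value theorem now gives
$$
\widehat\mu_a-\mu_a=\frac n{n_0}\Big[\pr(R=0)P_ns_a
+P_n\big\{I(R=0)\dot h(\bmX_a'\overline\bmbeta_0)\bmX_a'\big\}(\widehat\bmbeta_0-\bmbeta_0^*)\Big]
$$
for some $\overline\bmbeta_0$ between $\widehat\bmbeta_0$ and $\bmbeta_0^*$. Here $n_0/n\to\pr(R=0)$, and $P_ns_a=O_p(n^{-1/2})$ because $s_a$ is centered and square-integrable. By \eqref{A.lln} and \eqref{A.beta}, the right side equals $P_n(s_a+\bmd_a'\bmphi)+o_p(n^{-1/2})$. The delta method yields \eqref{main}, and the central limit theorem gives asymptotic normality and hence consistency.

\paragraph{Efficiency.}
By \eqref{A.ipw}, $\epn(vD_a\bmZ_S')=(\bmd_a',\bmzero')$. Therefore
$$
\bmd_a'\bmphi=\big\{\epn(vD_a\bmZ_S')\mbH_{SS}^{-1}\bmZ_S\big\}\,\varepsilon,
$$
and the expression in braces is the least squares projection of $D_a$ on $\bmZ_S$ with weight $v$. For GC-lasso this is $\Pi D_a$. For GC-local it is $D_a$ itself, which already lies in the span of $\bmZ$. This proves \eqref{proj}.

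If model \eqref{mod} is correct, then $\bmbeta^*$ is the true coefficient vector, and $\varepsilon$ has conditional mean $0$ and conditional variance $\sigma^2v$ given $(R,A,\bmW)$. Consequently
$$
\var(\psi^{\text{GC-local}})=\epn(s^2)+\sigma^2\langle D,D\rangle,\qquad
\var(\psi^{\text{GC-lasso}})=\epn(s^2)+\sigma^2\langle\Pi D,\Pi D\rangle,
$$
and \eqref{gain} is the Pythagorean theorem.

Finally, to decide when $\Pi D=D$, write
$$
D=\Big\{1-\sum_{r=1}^kI(R=r)\Big\}\left[-\frac{\dot g(\mu_0)}{p_0}+\Big\{\frac{\dot g(\mu_0)}{p_0}+\frac{\dot g(\mu_1)}{p_1}\Big\}A\right].
$$
This is a combination of $1$, $A$ and the covariate-free terms, so $\Pi D=D$ if none of those terms is in $\mathcal I$. Conversely, if $\dot g(\mu_0)>0$, each of them has a nonzero coefficient. The entries of $\bmZ$ are linearly independent by (C2), so $\Pi D\ne D$ as soon as one covariate-free term is in $\mathcal I$.\hfill$\square$

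\end{document}
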